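# The Limits of Linear Speedup in Distributionally Robust Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $m$ devices holding $n$ samples each can minimize its average convex loss to accuracy $1/\sqrt{mn}$. We determine how much of this linear speedup survives when the objective is a divergence-regularized distributionally robust loss. For a general class of regularizers, we bound the minimax excess loss above and below by a bias–variance problem for a single binomial observation. The lower bound applies to every learner, even one that sees all the data. The upper bound is attained on any connected graph by compressed gossip, without exchanging dual vectors. For the $\chi^2$ regularizer below a critical strength, the minimax rate is
$$\Theta\Big(\frac1{\sqrt{mn}}+\frac1{n\log(e+m/n)}+\frac1{n^2}\Big)$$
for all $m$ and $n$, so linear speedup holds if and only if each device has $\Omega(m)$ samples. For the Kullback–Leibler regularizer, $O(\log m)$ samples suffice. Analyticity of the map from losses to weights accounts for this exponential gap.

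## 1 Introduction

Devices join a decentralized learning procedure to benefit from each other's data. When they minimize their average loss, the benefit is a *linear speedup*: multiplying the number of devices by ten divides the data required from each by ten (Lian et al., 2017; Koloskova et al., 2019).

With heterogeneous data, a small average loss can hide poor performance at some nodes. Distributionally robust learning addresses this by letting an adversary reweight the nodes (Mohri et al., 2019). Ben Issaid et al. (2022) gave a decentralized method for an adversary penalized by the Kullback–Leibler (KL) divergence. The AD-GDA algorithm of Zecchin et al. (2022) handles general strongly concave regularizers, notably $\chi^2$, with compressed messages. Its authors observe that their convex rate, unlike that of decentralized SGD, does not improve with the number of nodes. This leaves open whether collaboration is inherently less useful for robust learning, and whether the answer depends on the regularizer.

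In this work we answer both questions. The adversary's weight for a node is a nonlinear function $\psi$ of that node's *expected* loss, which the node can only estimate. Averaging over the network reduces the variance of these estimates but leaves their bias intact. We prove that the best local trade-off between the two governs the whole learning problem.

**Table 1.** Guarantees for convex losses with $n$ samples per node and a fixed regularizer of strength $\alpha$.

| Method | Regularizer | Excess loss | Lower bound |
|---|---|---|---|
| AD-GDA (Zecchin et al., 2022) | strongly concave | $O(n^{-1/2})$ | none |
| ALEXR, centralized (Wang & Yang, 2025) | divergence | $O(n^{-1/2})$ | one family of updates |
| This work | $\chi^2$, $\alpha<1/2$ | $\Theta\big(\frac1{\sqrt{mn}}+\frac1{n\log(e+m/n)}+\frac1{n^2}\big)$ | all learners |
| This work | analytic $\psi$, e.g. KL | $\Theta\big(\frac1{\sqrt{mn}}\big)$ if $n\ge C\log m$ | all learners |

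**Contributions:**

- We introduce a single-node quantity $V$, the least value of $\text{bias}^2+\text{standard deviation}/\sqrt m$ in estimating $\psi$. We show that no learner can do better than $V$ (Theorem 4.2).
- We give a decentralized algorithm with compressed communication, DW-SGD, that attains $V$ up to a small slack in the parameters (Theorem 4.1).
- We find the minimax rate, with no slack and for all $m,n$, for every regularizer in our class that can switch a node off (Theorem 5.1). We also show that, endpoints aside, logarithmically many samples per node yield linear speedup exactly when $\psi$ is analytic (Theorem 5.2).

## 2 Related Work

**Distributionally robust learning over networks.** Besides the works above, Bai et al. (2026) obtain the rate $O(\sqrt{\log m/n})$ for the unregularized worst-node loss, using several gossip steps per update. We also use several steps of CHOCO-Gossip (Koloskova et al., 2019) per update.

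**Compositional optimization.** The dual form of a divergence penalty (Ben-Tal & Teboulle, 2007) is an average of nonlinear functions of expectations. Wang & Yang (2025) treat convex problems of this form, with lower bounds for a prescribed update scheme. Hu et al. (2020) prove lower bounds for an abstract biased oracle, and He & Kasiviswanathan (2023) reduce bias by extrapolation. Randomized multilevel estimators (Rhee & Glynn, 2015; Hu et al., 2021) have small *expected* cost but occasionally request large batches, which a node holding $n$ samples cannot supply. We borrow their random truncation in Theorem 5.2. Our anchor weights are control variates in the style of Johnson & Zhang (2013).

**Functional estimation.** Polynomial debiasing and moment-matching lower bounds go back to Lepski et al. (1999); see also Cai & Low (2011) and Jiao et al. (2015). The closest results concern learning a population of $m$ binomial parameters, where the rates $1/n$ and $1/\sqrt{n\log m}$ arise (Tian et al., 2017; Vinayak et al., 2019; see also Lee & Kennedy, 2026). Polyanskiy & Wu (2019) show that the bias–variance trade-off for such functionals is dual to Le Cam's method, and our Lemma A.10 is a localized version of their argument. These works estimate a fixed population. Here the population of losses moves with a high-dimensional model, which leads to a different trade-off.

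## 3 Preliminaries

**Distributed system.** Node $i\in\{1,\dots,m\}$ holds $n$ samples from an unknown distribution $P_i$. All samples are independent. The local loss is $f_i(\theta)=\mathbb E_{z\sim P_i}\ell(\theta,z)$.

**Assumption 3.1.** The set $\Theta$ is a closed convex subset of the unit ball of $\mathbb R^d$. Each $\ell(\cdot,z):\Theta\to[0,1]$ is convex and has at every point a subgradient $\nabla\ell(\theta,z)$ of norm at most $1$.

**Compressed communication.** In each round, every node sends one compressed vector to its neighbors.

**Assumption 3.2.** The mixing matrix is symmetric and doubly stochastic, with spectral gap $\rho>0$. The compressor satisfies $\mathbb E\|Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for some $\delta\in(0,1]$.

**Distributionally robust network loss.** The objective is
$$\Phi(\theta)=\max_{\lambda\in\Delta^{m-1}}\Big\{\sum_{i=1}^m\lambda_if_i(\theta)-\frac1m\sum_{i=1}^m\phi(m\lambda_i)\Big\}.\tag{1}$$
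Up to normalization, this is the objective of Zecchin et al. (2022) for a divergence regularizer and data sets of equal size. We call $w_i=m\lambda_i$ the weight of node $i$.

**Assumption 3.3.** The function $\phi:[0,\infty)\to\mathbb R$ is continuous, convex, and differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi'(w)\to\infty$ as $w\to\infty$. Put $x_0=\phi'(0+)\in[-\infty,0)$. The derivative $\phi'$ is bi-Lipschitz on compact subintervals of $(0,\infty)$, and on those of $[0,\infty)$ if $x_0$ is finite.

Define the conjugate and the *weight map* by
$$u(x)=\max_{w\ge0}\{xw-\phi(w)\},\qquad \psi=u'.$$
Thus $\psi=(\phi')^{-1}$ to the right of $x_0$, and $\psi=0$ elsewhere. It is nondecreasing, $\psi(0)=1$, and it is $L$-Lipschitz on $[-2,2]$ for some $L$. The main examples are
$$\begin{aligned}\chi^2:&\quad\phi(w)=\alpha(w-1)^2,&\psi(x)&=(1+x/(2\alpha))_+,&x_0&=-2\alpha;\\ \mathrm{KL}:&\quad\phi(w)=\alpha(w\log w-w+1),&\psi(x)&=e^{x/\alpha},&x_0&=-\infty.\end{aligned}$$

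**Minimax excess loss.** Let
$$R(m,n)=\sup_{d,\Theta,\ell}\ \inf_{\hat\theta}\ \sup_{P_1,\dots,P_m}\ \big\{\mathbb E\,\Phi(\hat\theta)-\min_\Theta\Phi\big\},$$
where $\hat\theta\in\Theta$ is any randomized function of all $mn$ samples. Since $0\le\Phi\le1$, we have $R\le1$. Linear speedup means $R=O(1/\sqrt{mn})$. The positive constants $c,C$ depend only on $\phi$, and on the parameter $b$ below when it appears.

## 4 Distributionally Robust Learning with Debiased Weights

By duality (Proposition A.1),
$$\Phi(\theta)=\min_{\tau\in[0,1]}F(\theta,\tau),\qquad F(\theta,\tau)=\tau+\frac1m\sum_{i=1}^m u(f_i(\theta)-\tau).\tag{2}$$
A subgradient step on $F$ requires node $i$ to know its weight $\psi(f_i(\theta)-\tau)$. By tossing a coin of bias $\ell(\theta,z)$ for each of its samples, the node obtains a binomial variable with parameter $f_i(\theta)$.

An *$n$-sample rule* is a function $h:\{0,\dots,n\}\to\mathbb R$. It may take negative values. For $Y\sim\mathrm{Bin}(n,p)$, write $\bar h(p)=\mathbb E_ph(Y)$ and $\sigma_h^2=\max_{p\in[0,1]}\mathrm{Var}_p\,h(Y)$. For $b\in(0,1]$ and real $m\ge1$, define
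$$V_b(m,n)=\frac1{\sqrt{mn}}+\sup_{\tau\in[0,b]}\ \inf_h\Big\{\max_{p\in[0,1]}|\bar h(p)-\psi(bp-\tau)|^2+\frac{\sigma_h}{\sqrt m}\Big\}.\tag{3}$$
The inner problem is a convex program in $n+1$ variables and involves no data. The quantity $V_b$ for $\phi$ equals $V_1$ for $\phi/b$.

Debiased-Weight SGD (DW-SGD) runs in stages. A node mostly uses a stored *anchor* weight $\bar w_i$, and at rare random times it corrects for the anchor's error with a fresh evaluation. Its first $r$ evaluations in a stage use a rule $h_\tau$ that nearly solves (3), as specified in Lemma A.8. Later evaluations use shrinking batches, so the node never runs out of data.

> **Algorithm 1: One stage of DW-SGD**
>
> **Input:** batch size $N$, evaluation rate $B>0$, integer $r\ge0$, accuracy $\varepsilon$, anchors $\bar w_i$.
>
> Set $T=\lceil\max\{N,\varepsilon^{-2}\}\rceil$ and $\eta=\zeta/(\varepsilon T)$, where $\zeta\in(0,1]$ is a small constant. Start from a common $y^0=(\theta^0,\tau^0)\in\Theta\times[0,1]$.
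>
> **For** $t=0,\dots,T-1$, at every node $i$:
>
> 1. Draw independent $I\sim\mathrm{Ber}(BN/T)$ and $I'\sim\mathrm{Ber}(B/T)$. The node is *active* if either equals $1$. After $11(r+1)\lceil B\rceil N$ active iterations it is *silent*, and sets $I=I'=0$.
> 2. If $I'=1$, make the next evaluation, say the $j$-th, at $\theta^t$.
>    - If $j\le r$, form $Y\sim\mathrm{Bin}(N,f_i(\theta^t))$ from fresh samples and set $\hat w=h_{\tau^t}(Y)$.
>    - If $j>r$, set $l=\lceil(j-r)/\lceil B\rceil\rceil$ and $\hat w=\psi(\hat f-\tau^t)$. Here $\hat f$ is the mean loss on $\lfloor N/l^2\rfloor$ fresh samples, or $0$ if there are none.
> 3. Set $\xi_i^t=\frac{T}{BN}I\,\bar w_i+\frac TBI'(\hat w-\bar w_i)$.
> 4. If active, set $g_i=\xi_i^t\,(\nabla\ell(\theta^t,z),-1)$ with a fresh sample $z$. Otherwise set $g_i=0$.
> 5. Round each coordinate of $g_i$ randomly and without bias to $(d+1)^{-1/2}\mathbb Z$. Recover the average $\bar g$ of the rounded vectors by compressed gossip (Lemma A.6).
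> 6. Let $y^{t+1}$ be the projection of $y^t-\eta(\bar g+(0,1))$ onto $\Theta\times[0,1]$.
>
> **Output:** $\bar y=(\bar\theta,\bar\tau)=\frac1T\sum_{t<T}y^t$.

Given integers $n,r\ge1$, put $q=\min\{1,n/m\}^{1/(2r)}$ and $m_r=qm$. The full procedure starts from $\bar w_i=1$ and has two parts.

- **Warm-up.** For each power of two $N\le\min\{n,\sqrt{mn}\}$, in increasing order, run a stage with $(N,B,r,\varepsilon)$ set to $(N,N/m,0,1/N)$. After each stage, reset $\bar w_i=\psi(\hat f_i-\bar\tau)$, where $\hat f_i$ is the mean loss of $\bar\theta$ on $N$ fresh samples.
- **Final stage.** If $m>n$, run one more stage with parameters $(n,q,r,V_1(m_r,n))$.

The output $\hat\theta$ is the last $\bar\theta$.

### 4.1 Comparison with existing algorithms

AD-GDA stores and gossips an $m$-dimensional dual vector at every node. DW-SGD shares only the scalar $\tau$ in addition to the model. The statistical difference is that AD-GDA and ALEXR keep their weights nonnegative, whereas DW-SGD requires only their *expectations* to be nonnegative. It can therefore trade bias for variance, which a large network averages out.

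### 4.2 Upper bound

**Theorem 4.1.** *Under Assumptions 3.1–3.3, let $m,n,r\ge1$ and $\varepsilon=V_1(m_r,n)$. DW-SGD reads at most $80rn$ samples at each node and uses $O(\varepsilon^{-2}\rho^{-2}\delta^{-1}\log(2mnd))$ communication rounds. The output of every node satisfies $\mathbb E\Phi(\hat\theta)-\min\Phi\le C\varepsilon$. In particular,*
$$R(m,80rn)\le C\,V_1(m_r,n).$$

The graph and the compressor affect the number of rounds but not the accuracy.

### 4.3 Lower bound

**Theorem 4.2.** *Under Assumption 3.3, for every $b\in(0,1)$ and all $m,n\ge1$,*
$$R(m,n)\ge c\,V_b(m,2n).$$
*This already holds for affine losses in dimension $d\le m$.*

Apart from constant factors in accuracy and sample size, the two theorems differ in two ways.

First, taking $b<1$ amounts to an arbitrarily small change in regularization strength.

Second, the upper bound has $m_r$ in place of $m$. For fixed $r$ this costs at most a factor $m^{1/(4r)}$ in accuracy. For $r=\lceil\log(e+m/n)\rceil$ we have $m_r\ge m/2$, so the cost is instead a logarithmic factor in samples.

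Neither difference affects the explicit rates that follow.

## 5 Effect of Regularization

### 5.1 Regularizers that can switch a node off

Write
$$U(m,n)=\frac1{\sqrt{mn}}+\frac1{n\log(e+m/n)}+\frac1{n^2}.$$

**Theorem 5.1.** *Under Assumption 3.3, $R(m,n)\le C\,U(m,n)$ for all $m,n\ge1$. If $x_0>-1$, then also $R(m,n)\ge c\,U(m,n)$ for all $m,n\ge1$.*

The condition $x_0>-1$ says that a node whose loss is far enough below the others receives zero weight. It holds for $\chi^2$ when $\alpha<1/2$. More generally, it holds for every regularizer with finite $\phi'(0+)$ once the strength is small enough.

There are three regimes. Speedup is linear up to $m\asymp n$. Further nodes then help only logarithmically. Beyond $m\approx e^{n}$ they do not improve the order of the error at all.

### 5.2 Analytic weight maps

**Theorem 5.2.** *Under Assumption 3.3:*

1. *If $\psi|_{[-1,1]}$ extends analytically to a complex neighborhood of $[-1,1]$, then $R(m,n)=\Theta(1/\sqrt{mn})$ whenever $n\ge C\log m$. This rate is attained with compressed gossip.*
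2. *If $R(m,\lceil A\log m\rceil)\le m^{-a}$ for some $A,a>0$ and all large $m$, then $\psi$ is analytic on $(-1,1)$.*
3. *For KL, linear speedup requires $n=\Omega(\log m/\log\log m)$.*

For $\chi^2$, the number of samples per node needed for linear speedup therefore jumps from $O(\log m)$ to $\Theta(m)$ as $\alpha$ drops below $1/2$. KL has no such threshold.

### 5.3 Unlimited networks

Let $E_k(b)$ be the supremum, over $\tau\in[0,b]$, of the uniform distance on $[-\tau,b-\tau]$ between $\psi$ and the polynomials of degree at most $k$.

**Corollary 5.3.** *For every $b<1$,*
$$\inf_mR(m,n)\ge c\,E_{2n}(b)^2,\qquad\limsup_{m\to\infty}R(m,80n)\le C\,E_n(1)^2.$$
*Consequently, $R(m,n)\to0$ as $m\to\infty$ for some fixed $n$ if and only if $\psi$ is a polynomial on $[-1,1]$.*

## 6 Conclusion

The value of collaboration in distributionally robust learning is governed by how well one node can estimate its own weight. This principle gives the exact minimax rate for the $\chi^2$ objective below its critical strength, and shows that $\chi^2$ and KL behave very differently in large networks.

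The results concern convex losses and a fixed divergence regularizer. Their constants deteriorate as $\alpha\to0$, exponentially so for KL, and the number of communication rounds has not been optimized. It remains open whether $m_r$ can be replaced by $m$ in Theorem 4.1 with $r$ constant.

## A Appendix

### A.1 Useful inequalities

Write $\operatorname{avg}_i=\frac1m\sum_i$, $y=(\theta,\tau)$ and $x_i(y)=f_i(\theta)-\tau\in[-1,1]$. The function $F$ is convex because $u$ is convex and nondecreasing. Let $y^*$ minimize $F$ on $\Theta\times[0,1]$, and put $F^*=F(y^*)$ and $w_i^*=\psi(x_i(y^*))$. The Fenchel–Young gap
$$G(x,w)=u(x)+\phi(w)-xw\ge0$$
is convex in $w$ and vanishes at $w=\psi(x)$.

**Proposition A.1.**

1. *For $x,x'\in[-2,2]$, $\ \frac1{2L}(\psi(x)-\psi(x'))^2\le G(x,\psi(x'))\le\frac L2(x-x')^2$.*
2. *If $x\ge x_0$, and $w$ and $\psi(x)$ lie in a fixed interval on which $\phi'$ is Lipschitz, then $G(x,w)\le C(w-\psi(x))^2$.*
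3. *Equation (2) holds. If $w_i\ge0$ and $\operatorname{avg}_iw_i=1$, then $\Phi(\theta)\ge F(y)-\operatorname{avg}_iG(x_i(y),w_i)$.*
4. *$\operatorname{avg}_i(\psi(x_i(y))-w_i^*)^2\le2L(F(y)-F^*)$.*

**Proof.** Part 1 follows from $G(x,\psi(x'))=\int_{x'}^x(\psi(s)-\psi(x'))\,ds$, since $\psi$ is monotone and $L$-Lipschitz. In part 2 we have $x=\phi'(\psi(x))$, so $G$ is a first-order Taylor remainder of $\phi$.

For part 3, feasible weights satisfy
$$\operatorname{avg}_i(w_if_i(\theta)-\phi(w_i))=F(y)-\operatorname{avg}_iG(x_i(y),w_i).$$
This gives the stated inequality and also $\Phi\le F$. By continuity some $\tau\in[0,1]$ has $\operatorname{avg}_i\psi(x_i(y))=1$, and there $\Phi=F$.

For part 4, write $x_i=x_i(y)$ and $x_i^*=x_i(y^*)$. Then
$$F(y)-F^*=\big[\tau-\tau^*+\operatorname{avg}_iw_i^*(x_i-x_i^*)\big]+\operatorname{avg}_iG(x_i,w_i^*).$$
For $s\in[0,1]$, convexity of $f_i$ and monotonicity of $u$ give
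$$F^*\le F(y^*+s(y-y^*))\le\tau^*+s(\tau-\tau^*)+\operatorname{avg}_iu(x_i^*+s(x_i-x_i^*)).$$
Differentiating the right side at $s=0$ shows that the bracket is nonnegative. Now apply part 1. $\square$

**Proposition A.2** (classical; see DeVore & Lorentz, 1993, and Meinardus, 1967).

1. *If a polynomial $\Pi$ of degree at most $k$ satisfies $|\Pi|\le M$ on $[0,1]$, then $|\Pi(z)|\le Me^{kt}$ whenever $t\ge0$ and $|z|+|1-z|\le\cosh t$.*
2. *For each $k\ge1$ there is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $k$ and has second moment $O(k^{-2})$.*
3. *A continuous function on a compact interval extends analytically to a neighborhood if and only if its best polynomial approximation errors decay geometrically. Its Chebyshev coefficients then decay geometrically too.*
4. *If $g^{(k+1)}\ge M>0$ on an interval of length $b$, then the best uniform approximation of $g$ by polynomials of degree $k$ has error at least $2M(b/4)^{k+1}/(k+1)!$.*

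Let $p\in(0,1)$, $\vartheta=p(1-p)$ and $|z-p|=s$. Adding $|z|\le(|z|^2+p^2)/(2p)$ to the analogous bound for $|1-z|$ gives $|z|+|1-z|\le1+s^2/(2\vartheta)\le\cosh(s/\sqrt\vartheta)$. So part 1 implies
$$|\Pi(z)|\le M\exp\big(k|z-p|/\sqrt\vartheta\big).\tag{4}$$

**Lemma A.3** (Variance of a rule). *Every polynomial of degree at most $n$ equals $\bar h$ for exactly one $n$-sample rule $h$, and*
$$\mathrm{Var}_p\,h(Y)=\sum_{j=1}^n\Big(\frac{\bar h^{(j)}(p)}{j!}\Big)^2\frac{\vartheta^j}{\binom nj}.\tag{5}$$
*If $\bar h$ has degree at most $k$, where $1\le k\le n$, and $|\bar h'|\le M$ on $[0,1]$, then $\sigma_h^2\le M^2e^{15k^2/n}/n$.*

**Proof.** The Bernstein polynomials form a basis, which proves the first claim. Write $Y=Z_1+\dots+Z_n$ with Bernoulli $Z_i$. As a symmetric multilinear function, $h(Y)=\sum_jc_je_j(Z_1-p,\dots,Z_n-p)$, where the $e_j$ are the elementary symmetric polynomials. Taking expectations at parameter $p+s$ gives $c_j\binom nj=\bar h^{(j)}(p)/j!$. At parameter $p$ the terms $e_j$ are orthogonal, with second moments $\binom nj\vartheta^j$. This proves (5).

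For $l\ge1$, apply (4) to $\bar h'$ and use Cauchy's estimate with radius $l\sqrt\vartheta/k$:
$$|\bar h^{(l+1)}(p)|\,\vartheta^{l/2}/l!\le M(ek/l)^l.$$
Since $\binom n{l+1}\ge(n/(l+1))^{l+1}$, the term $j=l+1$ of (5) is at most $\frac{M^2}n(2e^2k^2/n)^l/l!$. This bound also holds for $l=0$. Sum over $l$. $\square$

**Lemma A.4** (A rule for every regularizer). *For real $m\ge1$ and $\tau\in[0,1]$, there is an $n$-sample rule such that, for all $p\in[0,1]$,*
$$0\le\bar h(p)\le C,\qquad G(p-\tau,\bar h(p))+|\bar h(p)-\psi(p-\tau)|^2+\sigma_h/\sqrt m\le C\,U(m,n).$$
*In particular, $V_1\le CU$.*

**Proof.** Put $\Lambda=\log(e+m/n)$ and $k=\min\{n,\lceil\sqrt{n\Lambda/60}\rceil\}$. Let $S$ have the density of Proposition A.2(2). The formula
$$\Pi(2\cos t)=\mathbb E\,\psi(2\cos(t+S))$$
defines a polynomial $\Pi$ of degree at most $k$, with $0\le\Pi\le\psi(2)$ on $[-2,2]$. By Jensen's inequality and Proposition A.1(1),
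$$G(x,\Pi(x))+|\Pi(x)-\psi(x)|^2\le C\,\mathbb ES^2\le C/k^2\le CU.$$
The map $t\mapsto\Pi(2\cos t)$ is $2L$-Lipschitz, so $|\Pi'|\le2L$ on $[-1,1]$.

Take $\bar h(p)=\Pi(p-\tau)$. Since $15k^2/n\le\Lambda/2+30$, Lemma A.3 gives $\sigma_h/\sqrt m\le C(e+m/n)^{1/4}/\sqrt{mn}$. This is $O(1/\sqrt{mn})$ for $m\le n$ and $O(1/(n\Lambda))$ for $m\ge n$. $\square$

**Lemma A.5** (Cost of a corner). *If $x_0>-b$ and $b\le1$, then $V_b\ge cU$.*

**Proof.** We first prove a claim. Suppose $g$ is $L$-Lipschitz on $[-1,1]$, vanishes on $[-1,0]$, and satisfies $g(t)\ge\gamma t$ on $[0,1]$ for some $\gamma>0$. Then its distance from the polynomials of degree at most $k$ is at least $c(L,\gamma)/k$.

If not, there are sequences $g_j,\Pi_j,k_j$ with $\deg\Pi_j\le k_j$ and $k_j\|g_j-\Pi_j\|_\infty\to0$. We may assume $k_j\ge4$. The polynomials
$$\Xi_j(z)=k_j\big[\Pi_j((z+1)/k_j)-\Pi_j(z/k_j)\big]$$
are eventually bounded by $L+1$ on $[-k_j/2,k_j/2]$. By (4), rescaled and with $p=1/2$, we get $|\Xi_j(z)|\le(L+1)e^{2|z|}$. By Montel's theorem a subsequence converges to an entire function. The limit vanishes on $[-2,-1]$ and is at least $\gamma$ at $0$, which is impossible. This proves the claim.

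Take $\tau=b$ in (3). The corner of $p\mapsto\psi(bp-b)$ is at $p^*=1+x_0/b\in(0,1)$. For $1\le k\le n+1$, consider the window $|p-p^*|\le a:=c_*\sqrt{k/n}$. For small $c_*$, it lies in a fixed interval on which $\vartheta\ge\vartheta_0>0$.

Fix a rule $h$. By (5), $|\bar h^{(k)}|/k!\le\sigma_h(en/(k\vartheta_0))^{k/2}$ on the window. So, for small $c_*$, $\bar h$ is within $\sigma_he^{-k}$ of its Taylor polynomial of degree $k-1$ there. The two coincide if $k=n+1$. Applying the claim to the rescaled window gives
$$\max_p|\bar h(p)-\psi(bp-b)|\ge\frac{c}{\sqrt{kn}}-\sigma_he^{-k}\,\mathbf 1\{k\le n\}.$$

If $\sigma_h\ge\sqrt m/n$, then $\sigma_h/\sqrt m\ge1/n$. Otherwise $\sigma_h\le e^{\Lambda/2}/\sqrt n$, where $\Lambda=\log(e+m/n)$. In that case take $k=\min\{n+1,\lceil C\Lambda\rceil\}$ with $C$ large, so that the squared bias is at least $c/(kn)$. In both cases the expression in braces in (3) is at least $c(1/(n\Lambda)+1/n^2)$. $\square$

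**Lemma A.6** (Consensus). *Suppose that, in the run with exact averages, the number of iterations and all $\mathbb E\|g_i\|^2$ are polynomially bounded in $mn$. Then $O(\rho^{-2}\delta^{-1}\log(2mnd))$ compressed rounds per iteration reproduce that run at every node with probability at least $1-1/(mn)$.*

**Proof.** Run CHOCO-Gossip on the rounded vectors $\tilde g_i$, starting from zero public variables. By Theorem 2 of Koloskova et al. (2019), with the step size given there, the local vectors after $K$ rounds satisfy
$$\mathbb E\sum_i\|g_i^{(K)}-\bar g\|^2\le2(1-\rho^2\delta/82)^K\sum_i\|\tilde g_i\|^2.$$
The average $\bar g$ lies in a cubic lattice of spacing $1/(m\sqrt{d+1})$. Each node rounds to this lattice, and recovers $\bar g$ exactly if its error is less than half the spacing. Apply Markov's inequality and a union bound over the iterations of the exact run. $\square$

### A.2 Proof of Theorem 4.1: Upper bound

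We first analyze the run with exact averages. For a given stage, put
$$\mathcal E=\frac1T\sum_{t<T}\mathbb E[F(y^t)-F^*],\qquad D=\mathbb E\operatorname{avg}_i(\bar w_i-w_i^*)^2.$$
By convexity and (2), $\mathbb E\Phi(\bar\theta)-\min\Phi\le\mathbb EF(\bar y)-F^*\le\mathcal E$.

The parameters $(N,B,r,\varepsilon)$ of every stage satisfy
$$\varepsilon mB\ge1,\qquad\varepsilon^2mBN\ge1,\qquad B^r/N\le\varepsilon.\tag{6}$$
In the warm-up all three are equalities. In the final stage they follow from $mB=m_r\ge n$, $\varepsilon\ge1/\sqrt{m_rn}$ and $q^r/n=1/\sqrt{mn}$.

Lemma A.9, proved below, states that for a sufficiently small constant $\zeta$,
$$\mathcal E\le C\varepsilon+\frac{D}{16L\,\varepsilon mB}.\tag{7}$$

*Warm-up.* Index the stages by $N$, and let $D_{2N}$ refer to the anchors set after stage $N$. Proposition A.1(4) and (7) give
$$D_{2N}\le2L^2/N+4L\mathcal E_N\le C/N+D_N/4.$$
Since $D_1\le C$, induction gives $D_N\le C/N$, and hence $\mathcal E_N\le C/N$. If $m\le n$, the last stage has $N\ge\sqrt{mn}/2$. Its error is therefore at most $C/\sqrt{mn}\le CV_1(m,n)$.

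*Final stage.* If $m>n$, the warm-up ends with $D\le C/n$. By (6), $D/(\varepsilon mB)\le C\varepsilon$. So (7) gives $\mathcal E\le C\varepsilon$.

*Samples.* In one stage a node uses at most $rN+2\lceil B\rceil N$ samples for evaluations and $11(r+1)\lceil B\rceil N$ for subgradients. A warm-up stage together with its anchor update thus uses at most $14N+13N^2/m$ samples. These amounts sum to at most $46n$. The final stage uses at most $25rn$, so the total is below $80rn$.

*Rounds.* By Lemma A.4, the target accuracy $\varepsilon=V_1(m_r,n)$ is at most $C/\min\{n,\sqrt{mn}\}$. Hence the total number of iterations is $O(\varepsilon^{-2})$, which is $O(mn)$. The second moments are polynomially bounded by (8) below. Lemma A.6 therefore gives the stated number of rounds. Its failure event adds at most $1/(mn)\le\varepsilon$ to the excess loss. $\square$

**Lemma A.7** (Descent). *Run steps 4–6 of Algorithm 1 with any scalars $\xi_i^t$ that, given the past, are independent of each other and of the subgradient samples, with means $w_i^t\in[0,C]$. Then*
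$$\mathcal E\le\frac5{2\eta T}+C\eta+\frac\eta m\operatorname{avg}_{i,t}\mathbb E(\xi_i^t)^2+\operatorname{avg}_{i,t}\mathbb E\,G(x_i(y^t),w_i^t).$$

**Proof.** Let $\hat g=\bar g+(0,1)$, and let $\mathbb E_t$ denote expectation given the past. Since $w_i^t\ge0$ and $f_i$ is convex,
$$\begin{aligned}\langle\mathbb E_t\hat g,y^t-y^*\rangle&\ge\tau^t-\tau^*+\operatorname{avg}_iw_i^t\big(x_i(y^t)-x_i(y^*)\big)\\&\ge F(y^t)-F^*-\operatorname{avg}_iG(x_i(y^t),w_i^t).\end{aligned}$$
The second inequality uses $G(x_i(y^*),w_i^t)\ge0$.

Rounding adds variance at most $1/4$ per node. By independence, $\mathbb E_t\|\hat g\|^2\le C+\frac2m\operatorname{avg}_i\mathbb E_t(\xi_i^t)^2$. Now sum
$$\|y^{t+1}-y^*\|^2\le\|y^t-y^*\|^2-2\eta\langle\hat g,y^t-y^*\rangle+\eta^2\|\hat g\|^2$$
over $t$, take expectations, and use $\|y^0-y^*\|^2\le5$. $\square$

**Lemma A.8** (Choice of $h_\tau$). *Let $m>n$ and $\varepsilon=V_1(m_r,n)$. There are $n$-sample rules $h_\tau$, measurable in $\tau\in[0,1]$, such that for all $p\in[0,1]$,*
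$$0\le\bar h_\tau(p)\le C,\qquad G(p-\tau,\bar h_\tau(p))\le C\varepsilon,\qquad\mathbb E_p\big(h_\tau(Y)-\psi(p-\tau)\big)^2\le Cm_r\varepsilon^2.$$

**Proof.** Since $m_r\varepsilon\ge1$, the last inequality holds for any rule with squared bias $O(\varepsilon)$ and $\sigma_h=O(\varepsilon\sqrt{m_r})$.

If $x_0>-1$, then $U(m_r,n)\le C\varepsilon$ by Lemma A.5, and we use the rule of Lemma A.4.

If $x_0\le-1$, choose a rule for which the expression in braces in (3) is less than $\varepsilon$. By continuity and compactness, the choice can be piecewise constant in $\tau$. Add $\sqrt\varepsilon$ to this rule. Then
$$\psi(p-\tau)\le\bar h_\tau(p)\le\psi(p-\tau)+2\sqrt\varepsilon\le C,$$
and Proposition A.1(2) applies on the interval $[\psi(-1),C]$. $\square$

**Lemma A.9** (One stage). *For a sufficiently small constant $\zeta$, inequality (7) holds in every stage.*

**Proof.** Fix a node and an iteration. Let $l$ be the value that step 2 would use for the node's next evaluation, with $l=0$ if that evaluation is among the first $r$. Both $l$ and whether the node is silent are determined by the past.

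The number of earlier evaluations is at most $J\sim\mathrm{Bin}(T,B/T)$. If $r=0$, then $l\le1+J/\lceil B\rceil$, so $\mathbb El^2\le C$. If $r\ge1$, then $B\le1$ and $\Pr(J\ge k)\le B^k/k!$, so
$$\mathbb El^2\le\sum_{k\ge1}k^2\Pr(J\ge r+k-1)\le B^r\sum_{k\ge1}\frac{k^2}{k!}.$$
In both cases $\mathbb El^2\le CB^r\le C$.

Without the cap, the number of active iterations is binomial with mean at most $2BN$. With $K=11(r+1)\lceil B\rceil N$, this gives
$$\Pr(\text{silent})\le\Big(\frac{2eBN}K\Big)^K\le\Big(\frac B{2\lceil B\rceil}\Big)^K\le\frac{B^r}N.$$

*Bias.* A silent node has $w_i^t=0$ and gap at most $C$. For any other node the anchor cancels in expectation, so $w_i^t=\mathbb E_t\hat w\in[0,C]$. If $l=0$, the gap is at most $C\varepsilon$ by Lemma A.8. If $l\ge1$, then $\mathbb E_t(\hat f-f_i(\theta^t))^2\le l^2/N$, even when the batch is empty. Jensen's inequality and Proposition A.1(1) then bound the gap by $Ll^2/(2N)$. Using (6),
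$$\mathbb E\,G(x_i(y^t),w_i^t)\le C\varepsilon+CB^r/N\le C\varepsilon.$$

*Second moment.* The same two cases give
$$\mathbb E\big(\hat w-\psi(x_i(y^t))\big)^2\le CmB\varepsilon^2+C/N\le CmB\varepsilon^2.$$
Split $\hat w-\bar w_i$ at $\psi(x_i(y^t))$ and at $w_i^*$. Since $0\le\bar w_i\le\psi(1)$, Proposition A.1(4) yields
$$\operatorname{avg}_{i,t}\mathbb E(\xi_i^t)^2\le\frac{CT}B\Big(\frac1N+mB\varepsilon^2+\mathcal E+D\Big).\tag{8}$$

Substitute both bounds into Lemma A.7, using $\eta=\zeta/(\varepsilon T)\le\zeta\varepsilon$ and (6). For a constant $C_1$ independent of $\zeta$,
$$\mathcal E\le\frac{C_1\varepsilon}\zeta+C_1\zeta\,\frac{\mathcal E+D}{\varepsilon mB}.$$
Choose $\zeta$ with $C_1\zeta\le\min\{1/2,1/(32L)\}$, use $\varepsilon mB\ge1$, and rearrange. $\square$

### A.3 Proof of Theorem 4.2: Lower bound

When all nodes are identical, $\Phi=f_1$. Take $\Theta=[-1,1]$ and $\ell(\theta,z)=(1+\theta z)/2$, where $z\in\{\pm1\}$ has mean $\pm c/\sqrt{mn}$. The standard two-point argument gives
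$$R(m,n)\ge c/\sqrt{mn}.\tag{9}$$

Fix $\tau\in[0,b]$ and put $\Psi(p)=\psi(bp-\tau)$. Let $v$ be the infimum in (3) over $2n$-sample rules. We must show $R(m,n)\ge cv$, uniformly in $\tau$. We choose three constants in this order: $c_1$ small, $\beta\le1/8$ small, and $C_0$ large.

By (9) we may assume $v\ge C_0/\sqrt{mn}$. The rule $\Psi(Y/(2n))$ gives $v\le L^2/n+L/\sqrt{mn}$. For large $C_0$ it follows that
$$v\le2L^2/n,\qquad m\ge n,\qquad mv\ge C_0.$$

For a measure $\pi$ on $[0,1]$, let $\langle\pi\rangle=\int\mathrm{Bin}(n,p)\,d\pi(p)$. Put $\Gamma=\sqrt v/4$. Lemma A.10, proved below, provides a point $p_0$ and probability measures $\pi_+,\pi_-$ with
$$\int\Psi\,d(\pi_+-\pi_-)=\Gamma,\qquad\chi^2\big(\langle\pi_\pm\rangle\,\|\,\langle\pi_\mp\rangle\big)\le\frac1{mv},\qquad\int(p-p_0)^2d\pi_\pm\le\frac1n.\tag{10}$$
In particular, $\Psi(p)$ has variance at most $L^2/n$ under either prior.

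*The instance.* We use an Assouad-type construction. Put
$$d=\lceil1/v\rceil,\qquad k=\lfloor\beta m/(2d)\rfloor,\qquad\beta'=2kd/m.$$
Since $d\le C/v$ and $mv\ge C_0$, we have $k\ge1$, $d\le m$ and $\beta'\in[\beta/2,\beta]$.

Let $b'=(1-b)/2$, $a=c_1\Gamma$ and $\Theta=[-a,a]^d$. Choose $c_1\le\min\{1,1/(4L)\}$ small enough that $a\le b'$ and $a\sqrt d\le1$.

Form $d$ groups of $2k$ nodes. In each group, half the nodes have the known sign $s_i=1$ and half have $s_i=-1$. Draw independent uniform signs $\omega_1,\dots,\omega_d$. Given these, draw $p_i\sim\pi_{\omega_js_i}$ independently for each node $i$ of each group $j$. The losses observed at that node are
$$b'+bZ+s_i\theta_j,\qquad Z\sim\mathrm{Ber}(p_i).$$

Put $\tau_0=b'+\tau\in[b',1-b']$ and $\bar\Psi=\frac12\int\Psi\,d(\pi_++\pi_-)$. The remaining *balancing* nodes have the constant loss $\tau_0+x^\circ$, where $x^\circ$ solves
$$(1-\beta')\psi(x^\circ)+\beta'\bar\Psi=1.$$
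We have $\psi(x^\circ)=1+O(\beta)$ and hence $x^\circ=O(\beta)$. For small $\beta$, all losses therefore lie in $[0,1]$. We bound the excess loss of an arbitrary learner $\hat\theta$ on average over this random instance.

*Excess loss at $\tau_0$.* We have
$$F(\theta,\tau_0)=\text{const}+\frac{\beta'}d\sum_{j=1}^dH_j(\theta_j),\qquad H_j(t)=\frac1{2k}\sum_{i\in\text{group }j}u(bp_i-\tau+s_it).$$
Each $H_j$ is convex and $L$-smooth on $[-a,a]$. Given $\omega$, the variable $\omega_jH_j'(0)$ has mean $\Gamma/2$ and variance at most $L^2/(2kn)$. Moreover $kn\Gamma^2\ge c\beta mnv^2\ge c\beta C_0^2$. For large $C_0$, Chebyshev's inequality gives $\omega_jH_j'(0)\ge\Gamma/4$ with probability at least $0.9$.

The data outside group $j$ are independent of $\omega_j$ and of the data in that group. Within the group, the binomial counts are sufficient. By (10) and $2k\le\beta mv$, their laws under $\omega_j=\pm1$ have $\chi^2$-divergence at most
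$$(1+1/(mv))^{2k}-1\le e^{1/8}-1.$$
Their total variation distance is thus less than $0.2$, and so $\Pr(\omega_j\hat\theta_j\ge0)\ge0.4$.

With probability at least $0.3$ both events occur. In that case
$$H_j(\hat\theta_j)\ge H_j(0)\ge H_j(-\omega_ja)+\frac{a\Gamma}4-\frac{La^2}2\ge\min_{[-a,a]}H_j+\frac{a\Gamma}8.$$
Summing over $j$ and using $\min\Phi\le\min_\theta F(\theta,\tau_0)$, we obtain
$$\mathbb E\big[F(\hat\theta,\tau_0)-\min\Phi\big]\ge\beta'a\Gamma/32.\tag{11}$$

*From $F$ to $\Phi$.* Let $\iota=\operatorname{avg}_i\psi(x_i(\hat\theta,\tau_0))-1$, and let $\iota_0$ be the same quantity at $\theta=0$. The choice of $x^\circ$ gives $|\iota|\le\beta\psi(1)$ and $\mathbb E[\iota_0\mid\omega]=0$. Also,
$$|\iota|\le\beta'La+|\iota_0|,\qquad\mathbb E\iota_0^2\le\beta'L^2/(mn).$$

Start from the weights $\psi(x_i(\hat\theta,\tau_0))$ and subtract $\iota/(1-\beta')$ at each balancing node. The new weights average to $1$. For small $\beta$, the balancing weights stay in $[1/2,2]$. Parts 2 and 3 of Proposition A.1 give $\Phi(\hat\theta)\ge F(\hat\theta,\tau_0)-C\iota^2$. Together with (11),
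$$\mathbb E\big[\Phi(\hat\theta)-\min\Phi\big]\ge\beta'\Big(\frac{a\Gamma}{32}-C\beta a^2-\frac C{mn}\Big).$$
Now $a\le\Gamma$ and $a\Gamma=c_1v/16\ge c_1C_0/(16mn)$. For $\beta$ small and then $C_0$ large, the right side is at least $\beta'a\Gamma/64\ge cv$. $\square$

**Lemma A.10** (Localized priors). *If $mv\ge1$, there exist $p_0$ and $\pi_\pm$ satisfying (10).*

**Proof.** Put $\bar\sigma=v\sqrt m/4$ and $\kappa_{p_0}(p)=1+n(p-p_0)^2$. Call $p_0\in\{0,1/n,\dots,1\}$ *easy* if there are a real number $\gamma$ and an $n$-sample rule $h$ such that, for all $p\in[0,1]$,
$$|\gamma+\bar h(p)-\Psi(p)|\le\Gamma\kappa_{p_0}(p),\qquad\mathbb E_ph(Y)^2\le\bar\sigma^2\kappa_{p_0}(p).$$

Suppose every $p_0$ is easy. Take independent $Y,Y'\sim\mathrm{Bin}(n,p)$, select the pair $(\gamma,h)$ belonging to $p_0=Y'/n$, and output $\gamma+h(Y)$. The binomial moments give $\mathbb E\kappa_{Y'/n}(p)\le5/4$ and $\mathbb E\kappa_{Y'/n}(p)^2\le2$. So this estimator has bias at most $5\Gamma/4$ and variance at most $2(\bar\sigma^2+\Gamma^2)$.

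Conditioning on the sufficient statistic $Y+Y'$ yields a $2n$-sample rule with the same bounds. Since $\sqrt{v/m}\le v$,
$$v\le\frac{25}{16}\Gamma^2+\frac{\sqrt2(\bar\sigma+\Gamma)}{\sqrt m}\le\Big(\frac{25}{256}+\frac{\sqrt2}2\Big)v<v.$$
This contradiction shows that some $p_0$ is not easy. Fix it and write $\kappa=\kappa_{p_0}$.

For every $(\gamma,h)$, one of the three functions
$$\pm\frac{\Psi(p)-\gamma-\bar h(p)}{\Gamma\kappa(p)},\qquad\frac{\mathbb E_ph(Y)^2}{\bar\sigma^2\kappa(p)}$$
exceeds $1$ at some $p$. These functions are continuous in $p$ and convex in $(\gamma,h)$. Apply Sion's minimax theorem to the compact set of probability measures on three copies of $[0,1]$, and divide the optimal measure by $\kappa$. This gives nonnegative measures $\mu_+,\mu_-,\nu$ with $\int\kappa\,d(\mu_++\mu_-+\nu)=1$. Writing $\mu=\mu_+-\mu_-$ and $A=\Gamma^{-1}\int\Psi\,d\mu$, they satisfy
$$A-\frac\gamma\Gamma\,\mu([0,1])-\frac1\Gamma\sum_{j=0}^nh(j)\langle\mu\rangle(j)+\frac1{\bar\sigma^2}\sum_{j=0}^nh(j)^2\langle\nu\rangle(j)\ge1\quad\text{for all }\gamma,h.$$
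Varying $\gamma$ shows that $\mu([0,1])=0$. Taking $h=0$ shows that $A\ge1$. Minimizing over each $h(j)$ gives, with the convention $0/0=0$,
$$\sum_j\frac{\langle\mu\rangle(j)^2}{\langle\nu\rangle(j)}\le\frac{4\Gamma^2}{\bar\sigma^2}(A-1)\le\frac{A^2\Gamma^2}{\bar\sigma^2}=\frac{A^2}{mv}.$$

The two measures $\mu_\pm/A+\nu$ have equal mass, at most $1$. Complete each to a probability measure $\pi_\pm$ by adding an atom at $p_0$. Then
$$\pi_+-\pi_-=\mu/A,\qquad\langle\pi_\pm\rangle\ge\langle\nu\rangle,\qquad\int n(p-p_0)^2d\pi_\pm\le1.$$
These facts and the preceding display give (10). $\square$

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** If $x_0>-1$, choose $b\in(-x_0,1)$. Theorem 4.2 and Lemma A.5 give $R(m,n)\ge cU(m,2n)\ge cU(m,n)$.

For the upper bound, Theorem 4.1 with $r=1$ and Lemma A.4 give $R(m,80n)\le CU(m_1,n)$. If $m\le n$, then $m_1=m$. Otherwise $m_1=\sqrt{mn}$, and
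$$U(m_1,n)=\frac{(n/m)^{1/4}}n+\frac1{n\log(e+\sqrt{m/n})}+\frac1{n^2}\le CU(m,n).$$
For $n\ge80$, apply this with $\lfloor n/80\rfloor$ in place of $n$, and note that $U(m,\lfloor n/80\rfloor)\le CU(m,n)$. For $n<80$, use $R\le1$. $\square$

**Proof of Corollary 5.3.** The mean of a $2n$-sample rule has degree at most $2n$. Hence $V_b(m,2n)\ge E_{2n}(b)^2$, and Theorem 4.2 gives the first inequality.

For fixed $n$, the best polynomial approximants are bounded uniformly in $\tau$. By finite dimensionality, so are the variances of their rules. Thus $V_1(m_1,n)\to E_n(1)^2$ as $m\to\infty$, and Theorem 4.1 gives the second inequality.

Finally, $E_k(b)=0$ for all $b<1$ exactly when $\psi$ is a polynomial of degree at most $k$ on $[-1,1]$, because the windows overlap and cover $(-1,1)$. $\square$

**Proof of Theorem 5.2.** *Part 1.* The lower bound is (9). For the upper bound, expand $\psi=\sum_{k\ge0}a_k\mathsf T_k$ in Chebyshev polynomials on $[-1,1]$. By Proposition A.2(3), $|a_k|\le Ce^{-2\gamma k}$ for some $\gamma>0$.

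To estimate a weight, draw $K$ with $\Pr(K=k)=\pi_k\propto e^{-\gamma k}$. Use $\lceil15/\gamma\rceil K$ fresh samples to evaluate the rule with mean $\mathsf T_K(p-\tau)$, which is the constant $1$ if $K=0$. Multiply the result by $a_K/\pi_K$. This estimate $\hat w$ has mean exactly $\psi(p-\tau)$. Since $|\mathsf T_k|\le1$ and $|\mathsf T_k'|\le k^2$ on $[-1,1]$, Lemma A.3 gives
$$\mathbb E\hat w^2\le\sum_k\frac{a_k^2}{\pi_k}\big(1+k^4e^{\gamma k}\big)\le C.$$

Run steps 4–6 of Algorithm 1 with $T=mn$ and $\eta=T^{-1/2}$. In each iteration a node is active with probability $c_0/m$ and then uses $\xi_i^t=(m/c_0)\hat w$. Otherwise $\xi_i^t=0$. With unlimited data, the gap in Lemma A.7 vanishes and $\mathbb E(\xi_i^t)^2\le Cm$. Hence $\mathcal E\le C/\sqrt{mn}$.

An active node uses $X=1+\lceil15/\gamma\rceil K$ samples. Choose $s\in(0,1]$ with $M=\mathbb Ee^{sX}<\infty$, and put $c_0=s/(2M)$. By Chernoff's bound, a given node requests more than $n$ samples with probability at most $e^{c_0nM-sn}=e^{-sn/2}$. Let such a node fall silent. The run then differs from the unlimited one with probability at most $me^{-sn/2}$, which is at most $C/\sqrt{mn}$ when $n\ge(6/s)\log m$. Lemma A.6 supplies the gossip implementation.

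*Part 2.* For large $n$, take $m=\lfloor e^{n/A}\rfloor$. Since $R$ is nonincreasing in $n$, Corollary 5.3 shows that $E_{2n}(b)$ decays geometrically for every $b<1$. By Proposition A.2(3), $\psi$ is analytic on every window $[-\tau,b-\tau]$, and hence on $(-1,1)$.

*Part 3.* For $\psi(x)=e^{x/\alpha}$, Proposition A.2(4) gives $E_{2n}(1/2)\ge e^{-Cn\log(n+1)}$. By Corollary 5.3, the bound $R(m,n)=O(1/\sqrt{mn})$ forces $n\log(n+1)=\Omega(\log m)$. $\square$
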